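# Orderly Derandomization of Stochastic Classifiers at the Optimal Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much decision boundary must be created when a stochastic classifier is replaced by a deterministic one that agrees with it on $m$ rate metrics. Cotter, Narasimhan and Gupta (2019) showed that hashing preserves such rates, and left open how far this is compatible with *orderliness*, the similar treatment of similar inputs. We measure disorder by the probability that an input has a neighbour within distance $r$ that receives the opposite decision. For isotropic log-concave or Gaussian-smoothed inputs of dimension at least $\log(m+2)$, we show that all $m$ rates can be preserved *exactly* at an additive price of $O(r\sqrt{\log(m+2)})$. For Gaussian inputs we determine the worst-case price up to universal constants, jointly in $m$, $r$, the dimension $d\ge2$ and the tolerance $\varepsilon\in[0,1/8]$. With $n=2+\min\{m,\varepsilon^{-2}\log(e+m\varepsilon^2)\}$, the price is
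$$\Theta\left(\min\left\{1,\ r\,n^{1/d}\sqrt{1+\frac{\min\{d,\log n\}}{\log(e+d/\log n)}}\right\}\right).$$
The same formula gives the largest advantage of randomization in adversarially robust classification under $m$ rate constraints. Methods that do not look at the rates, hashing included, cannot attain it as $\varepsilon\to0$.

## 1 Introduction

Classifiers are often trained under constraints on aggregate behaviour, such as error rates within subgroups, coverage, or churn against an earlier model. These constraints are nonconvex, and the standard algorithms satisfy them by returning a *stochastic* classifier [1, 2]. Such a classifier is awkward to deploy. It is hard to test, it treats identical applicants differently, and a rejected applicant can try again.

Removing the randomness is easy if nothing else is required. On a nonatomic input space, Lyapunov's convexity theorem gives a deterministic classifier with exactly the same rates [3, 4]. Hashing the input gives approximately the same rates [5]. But the result may change its decision under an arbitrarily small change of the input, which brings the same difficulties back.

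Cotter, Narasimhan and Gupta [5] named the missing property **orderliness**, and proposed hashing clusters of inputs as a partial remedy. They left open whether this can be improved, and when an accurate deterministic classifier can also be orderly. They did not fix a numerical measure. We use the *boundary mass*, a standard quantity in adversarial robustness, and ask:

> How much boundary mass must be added to make a stochastic classifier deterministic while preserving $m$ rates to within $\varepsilon$?

**Our approach: rounding a classifier together with its envelopes.** We round in stages. Each stage moves the acceptance probability along a slowly varying function that is orthogonal, or nearly so, to the rates. This decides a constant fraction of the undecided inputs. We apply the same move to upper and lower bounds on the classifier over each ball of radius $r$. One more orthogonality constraint then keeps the boundary inherited from the original classifier from growing. Later stages need faster oscillation, but they act on geometrically smaller sets, so their costs can be summed.

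Our contributions are the following.

1. **Exact and orderly derandomization.** Suppose a $k$-dimensional projection of the input has density at most $\Lambda^k$, with $k\ge2$. Then any $m$ rates can be preserved exactly at additive price $O(r\Lambda\sqrt k\,m^{1/k})$ (Theorem 1(i)). The classifier and the rates need only be measurable.

2. **The optimal trade-off for Gaussian inputs.** We prove matching upper and lower bounds in all four parameters (Theorem 1(ii)–(iii)).

3. **The value of randomization under constraints.** The same bounds govern the gap between stochastic and deterministic classifiers in rate-constrained adversarial risk minimization (Corollary 2).

4. **A separation from hashing.** Every method that ignores the rates incurs constant boundary mass as $\varepsilon\to0$, even for a single rate (Proposition 3).

**Tools used along the way.** When the dimension is at most of order $\log n$, we build the slowly varying functions from ball partitions [6] and partial colourings [7, 8]. In higher dimension we apply the Borsuk–Ulam theorem inside a random subspace of Kostlan polynomials [9], which we control by an argument of Schechtman [10]. The lower bound starts from the Hermite concentration of sets with small boundary [11, 12] and localizes it to small cubes.

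### 1.1 Related work and scope

**Hashing.** The method of [5] fixes a random threshold on each cluster. Wu, Chen and Liu [13] use locality-sensitive hashing, so that a given pair of nearby inputs is unlikely to be separated. Klivans, Stavropoulos, Tikhonov and Vasilyan [14] derandomize a robust learner by fixing an independent choice on each region of small mass. All three draw their random choices without reference to the rates, and match them approximately by concentration. Appendix A quantifies the cost of doing so.

**Deterministic robust learners.** Lange and Vasilyan [15] and Lange, Marcussen and Vasilyan [16] learn classifiers with small error and small boundary mass. They replace a mixture of a constant number of thresholded hypotheses by a partition of the domain. In [16] this partition comes from the interval-splitting theorem of Stromquist and Woodall [17]. This is the closest use of splicing under a boundary budget that we know. Our subject is the optimal dependence on the number of rates, the tolerance and the dimension. With no rates to preserve, thresholding costs nothing, by a coarea formula [18].

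**Bisection of measures.** For the fair-coin classifier, with $\varepsilon=0$ and $r\to0$, our problem asks for a small hypersurface that bisects $m$ measures. The order $m^{1/d}$, with constants depending on $d$, is familiar from the work of Gromov and Guth [19, 20]. The polynomial ham sandwich theorem [21] and Kane's bound [22] give Gaussian surface area $O(K)$, where $K$ is the least degree with $\binom{d+K}{K}>m$. For $K\le d$ our price is $O(r\sqrt K)$, and it holds for every stochastic classifier and every radius.

**Outline.** Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. Section 5 lists limitations. Appendix A treats methods that ignore the rates.

## 2 Problem Setting and the Faithfulness–Orderliness Tension

Let $\mathcal X$ be a separable metric space with a Borel probability measure $\mu$. A *stochastic classifier* is a Borel function $p:\mathcal X\to[0,1]$, which gives the probability of predicting $1$. It is *deterministic* if it takes values in $\{0,1\}$. Throughout, $C$ and $c$ are positive universal constants that may change from line to line.

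### 2.1 Rates

**Definition 1 (Faithfulness).** Let $w_1,\dots,w_m:\mathcal X\to[-1,1]$ be Borel functions, called *weights*. A classifier $f$ is *$\varepsilon$-faithful* to $p$ if
$$\Big|\int w_i\,(f-p)\,d\mu\Big|\le\varepsilon,\qquad i=1,\dots,m.$$

The expectation of any $[0,1]$-valued function of the input, label, group and prediction has the form $\mathrm{const}+\int wp\,d\mu$ for such a weight $w$. A $0$-faithful classifier also preserves every function of these expectations, such as group-conditional error rates and precision.

### 2.2 Boundary Mass and Robust Risk

Fix $r>0$, and let $B(x)$ be the open ball of radius $r$ around $x$. For a bounded function $h$, put
$$h^+(x)=\sup_{B(x)}h,\qquad h^-(x)=\inf_{B(x)}h,\qquad \operatorname{osc}h=h^+-h^-.$$
The functions $h^\pm$ are semicontinuous, hence Borel.

**Definition 2 (Boundary mass and robust risk).** The *boundary mass* of $p$ is $\mathfrak B_r(p)=\int\operatorname{osc}p\,d\mu$. A *robust risk* is a functional
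$$\mathcal R(p)=\int\big(\alpha_0\,p^++\alpha_1(1-p^-)\big)\,d\mu,$$
where $\alpha_0,\alpha_1:\mathcal X\to[0,1]$ are Borel.

For deterministic $f$, the boundary mass is the probability that some point within distance $r$ of the input receives the opposite decision. For a mixture of deterministic classifiers, it is at most the average boundary mass of the components.

Taking $\alpha_0=\alpha_1=1$ gives $\mathcal R=1+\mathfrak B_r$. Taking $\alpha_y(x)=\Pr(Y=y\mid X=x)$ gives the adversarial risk against an attacker who knows $p$ but not its coin.

### 2.3 The Tension

Since $\int_0^1\mathfrak B_r(\mathbf 1\{p>t\})\,dt=\mathfrak B_r(p)$, some threshold of $p$ is as orderly as $p$ itself. Thresholding can ruin the rates, however, as $p\equiv\frac12$ shows. In the other direction we have the following classical result.

**Lyapunov's theorem** [3, 4]. *For a finite nonatomic measure, a measurable $q$ with values in $[0,1]$, and finitely many bounded measurable $w_i$, there is a measurable $f$ with values in $\{0,1\}$ such that $\int w_if=\int w_iq$ for all $i$.*

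This gives exact faithfulness and no control of the boundary. We define the cost of asking for both.

**Definition 3 (Price of determinism).**
$$\Pi_\mu(m,\varepsilon,r)=\sup_{p,\,w_1,\dots,w_m}\ \inf\big\{\mathfrak B_r(f)-\mathfrak B_r(p):\ f\text{ is deterministic and }\varepsilon\text{-faithful to }p\big\}.$$

## 3 The Optimal Price of Determinism

### 3.1 Standing Assumption and Notation

Some spread in the inputs is necessary, because a deterministic classifier cannot imitate a coin on a point mass.

**Assumption 1 (Spread in $k$ directions).** For some integer $k\ge2$ and some $\Lambda>0$, there is a $1$-Lipschitz map $\pi:\mathcal X\to\mathbb R^k$ under which the image of $\mu$ has Lebesgue density at most $\Lambda^k$.

This makes $\mu$ nonatomic. On Euclidean $\mathbb R^d$ the assumption holds for every $2\le k\le d$ in each of these cases:

- $\mu$ is an arbitrary distribution convolved with $N(0,\sigma^2I)$, with $\Lambda=1/\sigma$.
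- The coordinates are independent, with densities at most $\Lambda$.
- $\mu$ is isotropic and log-concave, with a universal $\Lambda$. Indeed, its marginals are isotropic and log-concave, and such densities on $\mathbb R^k$ are at most $C^k$ by the theorem of Klartag and Lehec [23].

Fix $m\ge1$ and $\varepsilon\in[0,1/8]$. The *effective number of rates* is
$$n=2+\min\{m,\ \varepsilon^{-2}\log(e+m\varepsilon^2)\},$$
read as $n=m+2$ when $\varepsilon=0$. In dimension $d$, put
$$\ell=\log n,\qquad\lambda=\log(e+d/\ell),\qquad\Psi_d(n)=n^{1/d}\sqrt{1+\min\{d,\ell\}/\lambda}.$$
Note that $\ell,\lambda\ge1$. We write $\gamma$ for the standard Gaussian measure on Euclidean $\mathbb R^d$.

### 3.2 Main Theorem

**Theorem 1 (Orderly derandomization).** *Let $m\ge1$, $\varepsilon\in[0,1/8]$ and $r>0$.*

**(i) General inputs.** *Under Assumption 1, for every stochastic classifier $p$, all weights $w_1,\dots,w_m$ and every robust risk $\mathcal R$, there is a deterministic $f$, $\varepsilon$-faithful to $p$, with*
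$$\mathcal R(f)\le\mathcal R(p)+C\,r\Lambda\sqrt k\;n^{1/k}.$$

**(ii) Gaussian inputs.** *If $\mu=\gamma$ and $d\ge2$, the same holds with $\mathcal R(f)\le\mathcal R(p)+C\,r\,\Psi_d(n)$.*

**(iii) Matching lower bound.** *If $\mu=\gamma$ and $d\ge2$, there are $m$ weights, not depending on $r$, such that every deterministic $f$ that is $\varepsilon$-faithful to $p\equiv\frac12$ has $\mathfrak B_r(f)\ge c\min\{1,r\Psi_d(n)\}$.*

*Consequently $\Pi_\gamma(m,\varepsilon,r)=\Theta(\min\{1,r\Psi_d(n)\})$, with universal constants.*

The proof is in Section 4.4.

**Remark (Scope of the theorem).** The upper bounds are additive, with coefficient one on $\mathcal R(p)$. They do not depend on the regularity of the weights or on the number of components mixed by $p$. The tolerance stops mattering below $m^{-1/2}$: from there on, exact faithfulness costs only a constant factor more than approximate faithfulness.

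### 3.3 Explicit Rates

For large $m$, the order of $\Psi_d(n)$ is as follows.

| Dimension | Exact rates, $\varepsilon=0$ | Constant $\varepsilon>0$ |
|---|---|---|
| $d\ge2$ fixed | $m^{1/d}$ | $(\log m)^{1/d}$ |
| $d=\Theta(\log n)$ | $\sqrt{\log m}$ | $\sqrt{\log\log m}$ |
| $d\ge n^{\Omega(1)}$ | $1$ | $1$ |

**Corollary 2 (Constrained robust classification).** *Consider minimizing the adversarial risk subject to $(\int w_ip\,d\mu)_{i\le m}\in S$, where $S\subseteq\mathbb R^m$ is any set for which the problem is feasible. If Assumption 1 holds with $k=\lceil\log(m+2)\rceil$, the infimum over deterministic classifiers exceeds the infimum over stochastic ones by at most $Cr\Lambda\sqrt{\log(m+2)}$. For $\mu=\gamma$ and $d\ge2$, the largest possible gap is $\Theta(\min\{1,r\Psi_d(m+2)\})$.*

*Proof.* For the upper bounds, apply parts (i) and (ii) with $\varepsilon=0$ to any feasible $p$. For the lower bound, take the weights of part (iii), and let $S$ contain only the rate vector of $p\equiv\frac12$. Let the labels be fair coins, so that the adversarial risk is $\frac12+\frac12\mathfrak B_r$. ∎

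## 4 Proofs

Section 4.1 reduces the upper bounds to a single balancing step, which Section 4.2 carries out in two ways. Section 4.3 is independent of these and concerns the lower bound.

We write $\tau$ for truncation to $[-1,1]$. We use that a Euclidean ball of radius $R$ in $\mathbb R^k$ has volume at most $(5R/\sqrt k)^k$. We also use the following consequence of the definition of $n$:
$$n<m\quad\Longrightarrow\quad\varepsilon>0\ \text{ and }\ n\varepsilon^2\ge\log(e+m\varepsilon^2)\ge1.\tag{1}$$

### 4.1 Reduction to Balancing

Set $c_0=1/2000$ and $\kappa=c_0/6$.

**Definition 4 (Balanceable set).** A Borel set $A$ of mass $M>0$ is *balanceable at cost $\beta$* if the following holds. For all Borel $v_0,\dots,v_m$ with $|v_i|\le\mathbf 1_A$, there is a Borel $u:\mathcal X\to[-1,1]$ such that:

- **(B1)** $\int v_0u\,d\mu=0$, and $|\int v_iu\,d\mu|\le\kappa\varepsilon M$ for $1\le i\le m$.
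- **(B2)** $\int_A\operatorname{osc}u\,d\mu\le\beta M$.
- **(B3)** The set of $x\in A$ such that $u\equiv1$ on $B(x)$ or $u\equiv-1$ on $B(x)$ has mass at least $c_0M$.

If $u$ satisfies these conditions, so does $-u$.

**Lemma 1 (Iterated rounding).** *Let $\mu$ be nonatomic and $b>0$. Suppose every Borel set of mass $M\ge b^2$ is balanceable at cost $b/\sqrt M$. Then for all $p$, $w_1,\dots,w_m$ and $\mathcal R$, there is a deterministic $f$, $\varepsilon$-faithful to $p$, with $\mathcal R(f)\le\mathcal R(p)+Cb$.*

*Proof.* For $t\in[0,1]$ and $z\in[-1,1]$, let
$$a(t)=\min\{t,1-t\},\qquad T(t,z)=t+a(t)z.$$
The map $T$ takes values in $[0,1]$ and is nondecreasing in each argument. It fixes $t=0$ and $t=1$. Moreover, $T(t,-1)=0$ for $t\le\frac12$, and $T(t,1)=1$ for $t\ge\frac12$.

We maintain Borel functions $\underline q,q,\overline q:\mathcal X\to[0,1]$ satisfying
$$\underline q(x)\le q(y)\le\overline q(x)\quad\text{for all }y\in B(x).\tag{2}$$
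Initially $(\underline q,q,\overline q)=(p^-,p,p^+)$. Let $\omega(x)$ count how many of the three values at $x$ lie in $(0,1)$. Put $A=\{\omega>0\}$ and $M=\mu(A)$, so that $M\le\int\omega\,d\mu\le3M$. We also track
$$Z=\int\big(\alpha_0\overline q+\alpha_1(1-\underline q)\big)\,d\mu,$$
which initially equals $\mathcal R(p)$.

*One stage.* If $M\ge b^2$, balance $A$ with
$$v_0=\alpha_0a(\overline q)-\alpha_1a(\underline q),\qquad v_i=w_i\,a(q)\quad(1\le i\le m).$$
Replace the triple by
$$\big(T(\underline q,u^-),\ T(q,u),\ T(\overline q,u^+)\big).$$
Monotonicity of $T$ preserves (2). By (B1), each rate $\int w_iq\,d\mu$ changes by at most $\kappa\varepsilon M$. By (B1) and (B2), the change in $Z$ is
$$\int v_0u\,d\mu+\int\big[\alpha_0a(\overline q)(u^+-u)+\alpha_1a(\underline q)(u-u^-)\big]d\mu\ \le\ \tfrac12\int_A\operatorname{osc}u\,d\mu\ \le\ \tfrac12b\sqrt M.$$

The count $\omega$ never increases. At a point of the set in (B3) we have $u^-=u=u^+\in\{\pm1\}$, so at least one of $u$ and $-u$ lowers $\omega$ there. We use whichever of the two lowers $\int\omega\,d\mu$ more. The decrease is then at least $c_0M/2$.

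*Summing the stages.* Let $M_j$ be the value of $M$ after $j$ stages. The last estimate gives
$$M_j\le3(1-c_0/6)^j,$$
so we reach $M<b^2$ after finitely many stages. It also shows that the masses of the balanced sets sum to at most $6/c_0$. Hence each rate has moved by at most $6\kappa\varepsilon/c_0=\varepsilon$. The value of $Z$ has grown by at most $\frac b2\sum_j\sqrt{M_j}\le Cb$.

*The last step.* Apply Lyapunov's theorem to $q$ on the set $\{0<q<1\}$, and put $f=q$ elsewhere. This changes no rate.

If $x\notin A$, then $\underline q(x),\overline q(x)\in\{0,1\}$. When $\overline q(x)=0$, condition (2) gives $q\equiv0$ on $B(x)$, and so $f\equiv0$ there. The case $\underline q(x)=1$ is symmetric. Thus $f^+\le\overline q$ and $f^-\ge\underline q$ outside $A$, and
$$\mathcal R(f)\le Z+2\mu(A)\le Z+2\min\{1,b^2\}\le\mathcal R(p)+Cb.\qquad∎$$

### 4.2 Upper-Bound Lemmata

The first lemma is the ball-partition construction of [6]. A partition *cuts* $x$ if $B(x)$ is not contained in a single cell.

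**Lemma 2 (Partition into light cells).** *Under Assumption 1, for every Borel set $A$ and every $\delta>0$, there is a countable Borel partition of $\mathcal X$ into cells of mass at most $\delta$ such that*
$$\mu\{x\in A:x\text{ is cut}\}\le10\,r\Lambda\sqrt k\,\delta^{-1/k}\mu(A).$$

*Proof.* Let $R=\sqrt k\,\delta^{1/k}/(5\Lambda)$. The claimed bound is $(2kr/R)\mu(A)$. Draw a unit-intensity Poisson process of pairs (centre, time) on $\mathbb R^k\times[0,\infty)$. Assign $x$ to the earliest centre within distance $R$ of $\pi(x)$. Almost surely this is defined for every $x$. Each cell has mass at most $\Lambda^k(5R/\sqrt k)^k=\delta$.

The bound is trivial if $r\ge R$. Otherwise, $x$ is not cut whenever the earliest centre within $R+r$ of $\pi(x)$ lies within $R-r$ of it. This has probability $\big(\frac{R-r}{R+r}\big)^k\ge1-2kr/R$. Fubini's theorem gives a realization with the stated bound. ∎

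We use the partial colouring theorem in the following form. It follows from [8] by letting the rounding tolerance there tend to zero.

**Partial colouring theorem** (Lovett and Meka). *Let $y_0,\dots,y_m\in\mathbb R^{N'}$ and $t_0,\dots,t_m\ge0$ satisfy $\sum_ie^{-t_i^2/16}\le N'/16$. Then some $z\in[-1,1]^{N'}$ has at least $N'/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle z,y_i\rangle|\le t_i\|y_i\|_2$ for all $i$.*

**Lemma 3 (Balancing by cells).** *There is a universal $C_1$ with the following property. Under Assumption 1, let $A$ have mass $M>0$, and put $\beta=C_1r\Lambda\sqrt k\,(n/M)^{1/k}$. If $\beta\le1$, then $A$ is balanceable at cost $\beta$.*

*Proof.* Let $N=\lceil48n/\kappa^2\rceil$, so that $N\ge96n$. Apply Lemma 2 with $\delta=M/N$. For $C_1$ large, the cut points of $A$ have mass at most $\beta M/12$.

Merge the cells in order, closing a group as soon as its intersection with $A$ has mass at least $M/N$. Add any remainder to the last group. This gives groups $G_1,\dots,G_{N'}$ with
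$$M/N\le\mu(A\cap G_j)\le3M/N,\qquad N'\ge N/3.$$
Merging cuts no new points.

Put $y_i=(\int_{G_j}v_i\,d\mu)_j$, so that $\|y_i\|_2\le M\sqrt{3/N}$. Take $t_0=0$ and, for $i\ge1$,
$$t_i=t=4\sqrt{\max\{0,\log(96m/N)\}}.$$
Then $\sum_ie^{-t_i^2/16}\le1+N/96\le N'/16$. Let $z$ be the resulting partial colouring, and set $u=z_j$ on $G_j$.

If $n\ge m$, then $t=0$. Otherwise (1) gives $96m/N\le m\varepsilon^2$, and hence $t^2\le16n\varepsilon^2$. In both cases $tM\sqrt{3/N}\le\kappa\varepsilon M$, which proves (B1).

The oscillation of $u$ is at most $2$ and vanishes at uncut points, which proves (B2).

The groups with $z_j=\pm1$ meet $A$ in mass at least $M/6$. Removing the cut points leaves at least $M/12$, which proves (B3). ∎

When $d$ is much larger than $\log n$, a different construction does better. It rests on the following argument from [10]. The Gaussian concentration, Dudley and Sudakov–Fernique inequalities are used as in [24].

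**Lemma 4 (Uniform concentration on a subspace).** *Let $F_1,\dots,F_S$ be $\theta$-Lipschitz functions on a finite-dimensional Euclidean space $H$. Let $g$ be standard Gaussian in $H$, and let $\nu\ge1$. There is a linear map $\Gamma:\mathbb R^{\nu+1}\to H$ such that*
$$|F_i(\Gamma z)-\mathbb EF_i(g)|\le C\theta\sqrt{\nu+\log S}\qquad\text{for all }i\text{ and all unit vectors }z.$$

*Proof.* Let $\Gamma$ have independent standard Gaussian entries. For unit vectors $z,z'$, the vectors $\xi=\Gamma(z+z')/2$ and $\eta=\Gamma(z-z')/2$ are independent. Given $\xi$, the difference $F_i(\xi+\eta)-F_i(\xi-\eta)$ is odd and $2\theta$-Lipschitz in $\eta$. It is therefore centred and subgaussian with parameter $\theta|z-z'|$.

Dudley's inequality gives $\mathbb E\sup_z|F_i(\Gamma z)-\mathbb EF_i(g)|\le C\theta\sqrt\nu$. This supremum is $\theta$-Lipschitz in $\Gamma$ for the Frobenius norm. Gaussian concentration and a union bound over $i$ finish the proof. ∎

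**Lemma 5 (Balancing by random polynomials).** *There are universal $C_2\ge5$ and $C_3$ with the following property. Let $\mu=\gamma$ and $d\ge C_2\ell$, and put $\beta=C_3r\Psi_d(n)$. If $\beta\le1$, then every Borel set $A$ of mass $M\ge1/n$ is balanceable at cost $\beta$.*

*Proof.* *Step 1: parameters.* Let $D_0\ge4$ be a large universal constant, to be fixed in Step 4. Put
$$K=\lceil D_0(1+\ell/\lambda)\rceil,\qquad R=\tfrac12\sqrt d,\qquad\theta=(16K/d)^{K/4},\qquad\zeta=\gamma\{|x|<R+1\}.$$
We have $K\le3D_0\ell$, and $\zeta\le e^{-cd}$ for $d\ge16$. So for $C_2$ large in terms of $D_0$,
$$16K/d\le e^{-\lambda/2},\qquad\theta\le e^{-K\lambda/8}\le n^{-D_0/8},\qquad\sqrt K\,\zeta\le\frac1{8n}\le\frac M8.\tag{3}$$
Choose $C_3$ so that $12000\,r\sqrt K\le\beta$. In particular $r\le1$.

Define $\psi(x)=x/\max\{|x|,R\}$, which is a $(1/R)$-Lipschitz map into the unit ball. Let $H=(\mathbb R^d)^{\otimes K}$ and $\phi(x)=\psi(x)^{\otimes K}$. For $g\in H$, put $P_g(x)=\langle g,\phi(x)\rangle$.

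*Step 2: two norm bounds.* We claim that, for every $g\in H$,
$$\int|P_g|\,d\gamma\le\theta|g|,\qquad\int\operatorname{osc}P_g\,d\gamma\le r\sqrt K\,\theta|g|.\tag{4}$$

Let $X,X'$ be independent with law $\gamma$. Then $|\psi(X)\cdot\psi(X')|\le|W|/R$, where $W=\psi(X)\cdot X'$. Given $X$, the variable $W$ is Gaussian with variance at most one. Hence $\|W\|_{L_j}\le\sqrt K$ for $j\le K$.

For any measurable choice of signs $s(x)$,
$$\Big|\int s\,\phi\,d\gamma\Big|^2\le\mathbb E|\psi(X)\cdot\psi(X')|^K\le(\sqrt K/R)^K\le\theta^2.$$
This gives the first bound.

For the second bound, $P_g$ is continuous, so its oscillation is approached by measurable choices $y(x),y'(x)\in B(x)$. It therefore suffices to bound $|\int\Delta\,d\gamma|$, where $\Delta(x)=\phi(y(x))-\phi(y'(x))$.

Let $a_s$, for $s\in[0,1]$, traverse the segment from $\psi(y'(x))$ to $\psi(y(x))$. Let $b_t$ do the same for a second point $x'$. Both segments lie in the unit ball and have length at most $2r/R$. Also $|a_s\cdot b_t|\le|\psi(x)\cdot\psi(x')|+2r/R$. Therefore
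$$|\langle\Delta(x),\Delta(x')\rangle|=\Big|\int_0^1\!\!\int_0^1\partial_s\partial_t(a_s\cdot b_t)^K\,ds\,dt\Big|\le K^2\Big(\frac{2r}R\Big)^2\Big(|\psi(x)\cdot\psi(x')|+\frac{2r}R\Big)^{K-2}.$$
Since $\||W|+2\|_{L_{K-2}}\le2\sqrt K$, integration over $x$ and $x'$ gives
$$\Big|\int\Delta\,d\gamma\Big|^2\le K^2\Big(\frac{2r}R\Big)^2\Big(\frac{2\sqrt K}R\Big)^{K-2}=r^2K\theta^2.$$
This proves (4).

*Step 3: functionals and their means.* Given $v_0,\dots,v_m$, define
$$F_i(g)=\int v_i\,\tau(P_g)\,d\gamma,$$
$$F_{\rm osc}(g)=\frac1{r\sqrt K}\int_A\operatorname{osc}P_g\,d\gamma,\qquad F_{\rm big}(g)=\int_A\min\{1,(|P_g|-2)_+\}\,d\gamma.$$
Oscillation is a seminorm, so (4) shows that all of these are $\theta$-Lipschitz.

Now let $g$ be standard Gaussian in $H$. Each $F_i$ is odd, and so has mean zero. For $|x|\ge R$, the variable $P_g(x)$ is standard normal. By (3),
$$\mathbb EF_{\rm big}(g)\ge\tfrac78M\,\Pr(|N(0,1)|\ge3)\ge M/500.$$

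For unit vectors $a,a'$ we have $|a^{\otimes K}-a'^{\otimes K}|^2=2-2(a\cdot a')^K\le K|a-a'|^2$. So $\phi$ is $(\sqrt K/R)$-Lipschitz on $\{|x|\ge R\}$. It is $(K/R)$-Lipschitz everywhere. Sudakov–Fernique comparison with a linear Gaussian process on $B(x)$ gives $\mathbb E\operatorname{osc}P_g(x)\le4r\sqrt K$ when $|x|\ge R+1$, and $\mathbb E\operatorname{osc}P_g(x)\le4rK$ for all $x$. Thus
$$\mathbb EF_{\rm osc}(g)\le4M+4\sqrt K\,\zeta\le5M.$$

*Step 4: the Borsuk–Ulam theorem.* Let $\nu=m+1$ if $n\ge m$, and let $\nu=1$ otherwise. In the second case, (1) gives $m\le ne^n$ and $\varepsilon\ge n^{-1/2}$. In both cases $\nu+\log(m+3)\le Cn$.

Apply Lemma 4 to the $m+3$ functionals. For every unit vector $z$, each of them at $\Gamma z$ is within
$$C\theta\sqrt n\le\kappa n^{-3/2}\le\kappa Mn^{-1/2}\tag{5}$$
of its mean. The first inequality follows from (3) and $n\ge3$, once $D_0$ is large enough.

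The map $z\mapsto(F_0(\Gamma z),\dots,F_{\nu-1}(\Gamma z))$ is continuous and odd from the $\nu$-sphere to $\mathbb R^\nu$. By the Borsuk–Ulam theorem it has a zero $z$. Put $P=P_{\Gamma z}$ and $u=\tau(P)$.

Condition (B1) follows from the choice of $z$, together with (5) when $n<m$. Next, (5) gives
$$\int_A\operatorname{osc}u\,d\gamma\le\int_A\operatorname{osc}P\,d\gamma\le6r\sqrt K\,M\le\beta M/2000,$$
which proves (B2).

Finally, $F_{\rm big}(\Gamma z)\ge M/1000$, so $|P|\ge2$ on a subset of $A$ of mass at least $M/1000$. By Markov's inequality, $\operatorname{osc}P>1$ on a subset of $A$ of mass at most $M/2000$. If $|P(x)|\ge2$ and $\operatorname{osc}P(x)\le1$, then $u\equiv1$ or $u\equiv-1$ on $B(x)$. This proves (B3). ∎

### 4.3 Lower-Bound Lemmata

Here $\mu=\gamma$, and norms and inner products of functions are those of $L_2(\gamma)$. For a deterministic classifier $f$, write $s=2f-1$. Then $f$ is $\varepsilon$-faithful to $p\equiv\frac12$ exactly when $|\langle w_i,s\rangle|\le2\varepsilon$ for all $i$.

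The first lemma is a finite-radius version of the argument in [11, 12].

**Lemma 6 (Hermite concentration).** *Let $K\ge1$ be an integer, and let $s_{<K}$ be the projection of $s$ onto polynomials of degree less than $K$. If $\mathfrak B_r(f)\le\min\{1,r\sqrt K\}/1152$, then $\|s-s_{<K}\|\le1/8$.*

*Proof.* Write $\mathfrak B=\mathfrak B_r(f)$. We may assume that $\{s=1\}$ is nonempty. Let
$$F(x)=\max\{-1,\ 1-2\operatorname{dist}(x,\{s=1\})/r\}.$$
This function is $(2/r)$-Lipschitz and equals $s$ wherever $\operatorname{osc}f=0$. Its gradient vanishes almost everywhere on $\{F=\pm1\}$. Hence $\int|F-s|\,d\gamma\le2\mathfrak B$ and $\int|\nabla F|\,d\gamma\le2\mathfrak B/r$.

Let $X_t=X\cos t+X'\sin t$, with $X,X'$ independent of law $\gamma$. The derivative of $X_t$ in $t$ is standard Gaussian and independent of $X_t$. So $\mathbb E|F(X_t)-F(X)|\le2t\mathfrak B/r$. If $W_j$ is the squared norm of the degree-$j$ Hermite component of $s$, then
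$$\sum_j(1-\cos^jt)W_j=1-\mathbb E\,s(X)s(X_t)=\mathbb E|s(X_t)-s(X)|\le4\mathfrak B+2t\mathfrak B/r.$$

Take $t=K^{-1/2}$. For $j\ge K$ we have $1-\cos^jt\ge1-e^{-1/2}>1/3$. Therefore
$$\sum_{j\ge K}W_j\le12\mathfrak B+\frac{6\mathfrak B}{r\sqrt K}\le\frac1{64}.\qquad∎$$

**Definition 5 ($(J,E)$-space).** Let $Q_1,\dots,Q_J$ be disjoint Borel sets of positive mass. For each $j$, let $e_{j1},\dots,e_{jE}$ vanish outside $Q_j$ and be orthonormal for $\gamma(\cdot\mid Q_j)$. The span $V$ of these $JE$ functions is a *$(J,E)$-space*.

**Lemma 7 (Weights that detect a subspace).** *There is a universal $C_4>2048$ with the following property. If $V$ is a $(J,E)$-space and $n\ge C_4JE^5$, then there are $m$ weights such that $\max_i|\langle w_i,s\rangle|>2\varepsilon$ for every $\pm1$-valued $s$ with $\operatorname{dist}(s,V)\le\frac12$.*

*Proof.* Put $D=JE$, $x=m\varepsilon^2$ and $n_0=n-2\ge n/3$. It suffices to find at most $m$ weights.

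*Step 1: bounded test functions.* Let $\hat s_{j\alpha}$ be the mean of $se_{j\alpha}$ under $\gamma(\cdot\mid Q_j)$. Then $|\hat s_{j\alpha}|\le1$, and the distance assumption gives
$$\sum_{j,\alpha}\gamma(Q_j)|\hat s_{j\alpha}|\ge\sum_{j,\alpha}\gamma(Q_j)\hat s_{j\alpha}^2\ge\tfrac34.$$
Let $\tilde e_{j\alpha}=\tau(e_{j\alpha}/(4E))$. The mean of $|e_{j\alpha}-4E\tilde e_{j\alpha}|$ under $\gamma(\cdot\mid Q_j)$ is at most $1/(4E)$. So the vector $y\in\mathbb R^D$ with entries $y_{j\alpha}=\langle s,\tilde e_{j\alpha}\rangle/E$ satisfies $\|y\|_1\ge1/(8E^2)$.

For $\sigma\in\{\pm1\}^D$, the function
$$w_\sigma=\frac1E\sum_{j,\alpha}\sigma_{j\alpha}\tilde e_{j\alpha}$$
takes values in $[-1,1]$ and satisfies $\langle w_\sigma,s\rangle=\langle\sigma,y\rangle$.

*Step 2: random signs.* We use a standard blocking argument [25]. Let $\sigma$ be uniform, and let $1\le t\le D$ be an integer. Split the coordinates into $t$ blocks of size at most $2D/t$. By symmetry and the Paley–Zygmund inequality, the sum over a block $I$ is at least $\frac12\|y_I\|_2$ with probability at least $3/32$. The blocks are independent, and $\|y_I\|_2\ge\|y_I\|_1\sqrt{t/(2D)}$. Hence
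$$\Pr_\sigma\left(\langle w_\sigma,s\rangle\ge\sqrt{\frac t{512JE^5}}\right)\ge\Big(\frac3{32}\Big)^t.\tag{6}$$

*Step 3: the case $\varepsilon<1/(48E^2)$.* The event in (6) is a halfspace in $\sigma$, and halfspaces of $\mathbb R^D$ have VC dimension $D+1$. By the net theorem of Haussler and Welzl [26], some set of $O((D/\delta)\log(2/\delta))$ sign vectors meets every halfspace of probability at least $\delta$. So for a universal $C'$, one set of at most $De^{C't}$ sign vectors meets the event in (6) for every admissible $s$.

Choose
$$t=\min\big\{D,\ \lceil\log(e+x)/(2C')\rceil\big\}.$$
We have $m/n_0=\max\{1,x/\log(e+x)\}\ge\sqrt{e+x}/3$. The number of sign vectors is thus at most $3e^{C'}Dm/n_0$, which is at most $m$ for large $C_4$.

If $t=D$, the threshold in (6) is $1/(\sqrt{512}\,E^2)>2\varepsilon$. If $t<D$, then $t\ge1$ and $t\ge n_0\varepsilon^2/(2C')$. The threshold then also exceeds $2\varepsilon$ for large $C_4$.

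*Step 4: the case $\varepsilon\ge1/(48E^2)$.* Now $n_0\le48^2E^4\log(e+m)$, so $m\ge17^D$ for large $C_4$. Take a $\frac18$-net of the unit ball of $V$ with at most $17^D$ points $v$, and use the weights $\tau(v)$.

Some net point has $\|v-s\|\le\frac58$. Truncation does not increase the distance to $s$, so $\langle\tau(v),s\rangle\ge\frac38>2\varepsilon$. ∎

**Lemma 8 (Orderly classifiers lie near a small space).** *There is a universal $c_1>0$ with the following property. Let $d\ge2$, and let $n\ge3$ be any real number. Call $f$ orderly if $\mathfrak B_r(f)\le c_1\min\{1,r\Psi_d(n)\}$ for some $r>0$. Then one of the following holds.*

- *(a) Every orderly $f$ has $|\int s\,d\gamma|>\frac12$.*
- *(b) There is a $(J,E)$-space $V$ with $C_4JE^5\le n$ such that every orderly $f$ has $\operatorname{dist}(s,V)\le\frac12$.*

*Proof.* In each case below we choose an integer $K\ge1$ with $\sqrt K\ge c\Psi_d(n)$. For small $c_1$, Lemma 6 then shows that $P=s_{<K}$ satisfies $\|s-P\|\le\frac18$ for every orderly $f$. The Hermite expansion also gives $\int|\nabla P|^2d\gamma\le K$.

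*Low dimension.* Let $K\ge d$, to be fixed below, and let $h=\sqrt{d/(8K)}$. Tile $\mathbb R^d$ with cubes of side $h$. Keep those that meet the ball of radius $4\sqrt d$ around the origin, and call their union $U$. Then $\gamma(U)\ge15/16$. The set $U$ lies in the ball of radius $5\sqrt d$, so the number of cubes is
$$J\le(25/h)^d=(5000K/d)^{d/2}.$$

On an interval of length $h$, consider the operator $F\mapsto-F''+xF'$ with Neumann boundary conditions. Let $0=\rho_0<\rho_1<\cdots$ be its eigenvalues. If $F$ is a nonconstant eigenfunction, then $e^{-x^2/4}F'$ is a Dirichlet eigenfunction of $-\partial_x^2+x^2/4+1/2$ with the same eigenvalue. This potential is positive, so $\rho_j\ge(\pi j/h)^2$.

On each cube $Q$, the products of the normalized eigenfunctions form an orthonormal basis for $\gamma(\cdot\mid Q)$ that diagonalizes the Dirichlet form. Keep the products whose indices sum to at most $d$. There are $E=\binom{2d}d\le4^d$ of them, and every discarded product has eigenvalue at least $\pi^2d/h^2$.

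For the resulting $(J,E)$-space $V$, summing over the cubes gives
$$\operatorname{dist}(P\mathbf 1_U,V)^2\le\frac{h^2}{\pi^2d}\int|\nabla P|^2d\gamma\le\frac1{8\pi^2}<\frac1{64}.$$
Therefore
$$\operatorname{dist}(s,V)\le\|s\mathbf 1_{U^c}\|+\|s-P\|+\tfrac18\le\tfrac12.$$

Moreover, $C_4JE^5\le(C_5K/d)^{d/2}$ for a universal $C_5>1$. If $n^{2/d}\ge C_5$, take $K=\lfloor dn^{2/d}/C_5\rfloor\ge d$. Since $\Psi_d(n)\le n^{1/d}\sqrt{1+d}$, we have $\sqrt K\ge c\Psi_d(n)$, and (b) holds.

*High dimension.* Suppose $n^{2/d}<C_5$, so that $\Psi_d(n)\le C\sqrt{1+\ell/\lambda}$. Let $c_2$ be a small universal constant, and put $K_0=c_2\ell/\lambda$.

If $K_0<1$, then $\Psi_d(n)\le C$, and we take $K=1$. Then $P=\int s\,d\gamma$, and (a) holds.

If $K_0\ge1$, take $K=\lfloor K_0\rfloor$, and let $V$ be the space of polynomials of degree less than $K$. This is a $(1,E)$-space with $E\le\binom{d+K}K$, and $\operatorname{dist}(s,V)\le\frac18$. For small $c_2$,
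$$\log E\le K_0\log\big(e(1+d/K_0)\big)\le c_2\ell\,\big(3+\log(1/c_2)\big)\le\ell/10.$$
Thus $E^5\le\sqrt n$. Also $\ell\ge1/c_2$, so $C_4\le\sqrt n$ for small $c_2$. Hence (b) holds. ∎

### 4.4 Proof of the Main Theorem

*Part (i).* Let $b=C_1r\Lambda\sqrt k\,n^{1/k}$. Since $k\ge2$, the cost in Lemma 3 is $bM^{-1/k}\le b/\sqrt M$. This is at most one when $M\ge b^2$. Lemma 1 gives the claim.

*Part (ii).* The measure $\gamma$ satisfies Assumption 1 with $\Lambda=1$ for every $2\le k\le d$. If $d<C_2\ell$, then $\sqrt d\,n^{1/d}\le C\Psi_d(n)$, and part (i) with $k=d$ suffices.

Suppose $d\ge C_2\ell$, and let $b=C_6r\Psi_d(n)$ for a large universal $C_6$. Consider a Borel set of mass $M\ge b^2$.

If $M\ge1/n$, Lemma 5 balances it at cost at most $b\le b/\sqrt M\le1$.

If $M<1/n$, apply Lemma 3 with $k=\lceil4\ell\rceil\le d$. Here $\sqrt\ell\le\sqrt{\log(1/M)}\le M^{-1/4}$, so the cost is at most
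$$Cr\sqrt\ell\,M^{-1/4}\le CrM^{-1/2}\le b/\sqrt M\le1.$$
Lemma 1 again gives the claim.

*Part (iii).* Apply Lemma 8. In case (a), take every weight equal to $1$. In case (b), take the weights of Lemma 7. In either case, no orderly classifier is $\varepsilon$-faithful to $p\equiv\frac12$.

*The formula for $\Pi_\gamma$.* The upper bound is part (ii) with $\alpha_0=\alpha_1=1$, together with $\mathfrak B_r\le1$. The lower bound is part (iii), because $p\equiv\frac12$ has boundary mass zero. ∎

## 5 Conclusion

When orderliness is measured by boundary mass, accurate deterministic classifiers can be orderly. If the inputs are spread in about $\log m$ directions, any $m$ rates can be preserved exactly at a price of order $r\sqrt{\log m}$. For Gaussian inputs, Theorem 1 gives the optimal price in every dimension $d\ge2$ and for every tolerance up to $1/8$.

**Limitations.**

1. *The optimal upper bounds are existence results.* They use population integrals, Lyapunov's theorem and, in high dimension, the Borsuk–Ulam theorem. We do not give an efficient algorithm that attains them from samples.
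2. *The radius is fixed in advance.* The classifier we construct depends on $r$.
3. *Optimality is proved for Gaussian inputs.* The bound of part (i) need not be tight for a particular distribution.
4. *Dimension one is excluded.* There the costs of the rounding stages do not decay geometrically.

## Appendix A Looking at the Rates Is Necessary

The hashing methods of [5, 13] draw a random deterministic classifier whose law does not depend on the weights. For all such methods, $\varepsilon^{-2}$ takes the place of $n$, even when there is only one rate.

**Proposition 3.** *Let $\mu=\gamma$, $d\ge2$ and $0<\varepsilon\le1/8$. Let $f$ be a random deterministic classifier such that, for each fixed weight $w$,*
$$\Pr\Big(\Big|\int w\,(f-\tfrac12)\,d\gamma\Big|>\varepsilon\Big)\le\frac1{100}.$$
*Then $\mathfrak B_r(f)\ge c_1\min\{1,r\Psi_d(\varepsilon^{-2})\}$ with probability at least $\frac12$.*

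*Proof.* Apply Lemma 8 with $n=\varepsilon^{-2}$. If the conclusion fails, then $f$ is orderly with probability more than $\frac12$. In case (a), the weight $w\equiv1$ contradicts the hypothesis.

In case (b), use (6) with $t=1$. Its threshold exceeds $2\varepsilon$, because $\varepsilon^{-2}>2048JE^5$. By Fubini's theorem, some fixed $w_\sigma$ has error greater than $\varepsilon$ with probability at least $3/64>1/100$. This is again a contradiction. ∎

For fixed $d$ and $r$, this lower bound becomes the constant $c_1$ as $\varepsilon\to0$. Theorem 1 matches a single rate exactly at price $O(r)$.

**Remark (What hashing does achieve).** Take the partition of Lemma 2 with $A=\mathcal X$ and $\delta=1/N$, and threshold $p$ at an independent uniform level on each cell. This is the method of [5] with ball clusters. By Hoeffding's inequality, each rate moves by more than $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$. The expected boundary mass is at most $\mathfrak B_r(p)+10r\Lambda\sqrt k\,N^{1/k}$. Hashing therefore gives the bound of Theorem 1(i) with $\varepsilon^{-2}\log(2m)$ in place of $n$.

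## References

[1] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.

[2] A. Cotter, H. Jiang, K. Sridharan. Two-player games for efficient non-convex constrained optimization. ALT, 2019.

[3] A. Lyapunov. Sur les fonctions-vecteurs complètement additives. *Izv. Akad. Nauk SSSR*, 1940.

[4] A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.

[5] A. Cotter, H. Narasimhan, M. Gupta. On making stochastic classifiers deterministic. NeurIPS, 2019.

[6] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS, 1998.

[7] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.

[8] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.

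[9] E. Kostlan. On the distribution of roots of random polynomials. In *From Topology to Computation*, 1993.

[10] G. Schechtman. A remark concerning the dependence on ε in Dvoretzky's theorem. In *Geometric Aspects of Functional Analysis*, 1989.

[11] M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*, 1994.

[12] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.

[13] J. Wu, Y. Chen, Y. Liu. Metric-fair classifier derandomization. ICML, 2022.

[14] A. Klivans, K. Stavropoulos, S. Tikhonov, A. Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.

[15] J. Lange, A. Vasilyan. Robust learning of halfspaces under log-concave marginals. NeurIPS, 2025.

[16] J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.

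[17] W. Stromquist, D. Woodall. Sets on which several measures agree. *J. Math. Anal. Appl.*, 1985.

[18] L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.

[19] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 2003.

[20] L. Guth. Minimax problems related to cup powers and Steenrod squares. *Geom. Funct. Anal.*, 2009.

[21] A. Stone, J. Tukey. Generalized "sandwich" theorems. *Duke Math. J.*, 1942.

[22] D. Kane. The Gaussian surface area and noise sensitivity of degree-d polynomial threshold functions. *Comput. Complexity*, 2011.

[23] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 1990.

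[26] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
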